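# Optimal Triangulation Size for $\mathcal L_2$-gain Analysis of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convex programs can bound the $\mathcal L_2$-gain of a nonlinear system by searching for a continuous piecewise affine (CPA) storage function. This paper asks how many simplexes are needed to come within $\epsilon$ of the best bound when the triangulation is chosen freely. Interpolating a smooth storage function of $n$ states uses order $\epsilon^{-n}$ simplexes. It is shown that $\epsilon^{-(n+1)/2}$ suffice, with an extra logarithm if the input acts at the origin. If the worst-case trajectories fill an isolated, nondegenerate set of dimension $d$, the minimal number has order exactly $\epsilon^{-(d+1)/2}$. A worst-case periodic orbit therefore costs order $1/\epsilon$ in every state dimension. Shape-regular triangulations cannot attain these rates. For the damped pendulum, the exact order is $\epsilon^{-3/2}\log(1/\epsilon)$.

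## I. INTRODUCTION

Any conservatism in an $\mathcal L_2$-gain bound passes to the small-gain designs that use it. For nonlinear systems, such bounds come from storage functions satisfying a Hamilton–Jacobi inequality (HJI) [1].

Building on the CPA method for Lyapunov functions [2], Lavaei and Bridgeman searched for storage functions on a triangulation [3]. Strong, Lavaei, and Bridgeman made the search convex through a linear matrix inequality (LMI) error bound, and added a quadratic piece at the origin [4]. Later work proved feasibility for sufficiently strictly dissipative systems [5]. The experiments in [4] plot the gain bound against the number of simplexes, which suggests a question: *how fast can that curve fall, over all triangulations?*

Converse results such as [2] interpolate a smooth function on a mesh of bounded degeneracy. The gradient error is first order in the mesh size, so accuracy $\epsilon$ costs order $\epsilon^{-n}$ simplexes. The closest rate known to the author is of this kind: Gomes and Oberman proved first-order convergence of a CPA minimax formula for effective Hamiltonians when a $\mathcal C^2$ solution exists [6]. Sharp counts are known for approximating a given function in norm [7], [8], but an HJI is a one-sided constraint on the gradient. Cells whose width is the square of their diameter, which also appear below, have been used to resolve discontinuities in transport equations [9].

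This paper answers the question for systems with a $\mathcal C^3$ storage function. To first order, the HJI sees the gradient error in only one direction, that of the worst-case flow. A CPA approximation is constructed whose error in this direction is *second* order in the simplex diameter. No convexity of the storage function is needed. Since the error terms of a vertex test are also second order, a convex program of the type in [4] attains the improved rate on the constructed triangulation. A matching lower bound holds for all triangulations, even with a single input.

## II. PRELIMINARIES

Throughout, $n\ge2$. The Euclidean norm is $|\cdot|$, closed balls are $B_r(x)$, and $A^r$ is the closed $r$-neighborhood of a set $A$. The region $\Omega\subset\mathbb R^n$ is a finite union of $n$-simplexes whose interior $\Omega^o$ contains the origin, and $X$ is a cube containing $\Omega$. Functions in $\mathcal C^{1,1}$ have locally Lipschitz first derivatives. Positive constants $c,C$ may change from line to line and never depend on $\epsilon$ or $\delta$. "Boundedly many" means at most $C$.

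### A. CPA Functions

**Definition 1.** A *triangulation* is a finite collection of $n$-simplexes $\sigma_i=\mathrm{co}\{x_{i,j}\}_{j=0}^n$, any two of which are disjoint or meet in a common face. The vertex $x_{i,0}$ is chosen to have least norm. A continuous function $V$ is *CPA* if it is affine on each $\sigma_i$, where its gradient is denoted $\nabla V_i$. The triangulation is *$\kappa$-regular* if each $\sigma_i$ contains a ball of radius $\kappa\operatorname{diam}\sigma_i$.

**Definition 2.** A continuous function is *quadratic-CPA* if, for some $r>0$, it equals $Q=\frac12x^\top Px+\text{const}$ on $B_r(0)$, equals a CPA function $\bar V$ outside $B_{3r}(0)$, and equals one of the two at every point. Its simplexes are those of $\bar V$.

The combined function in [4] may jump. Continuity is required here because an upward jump would violate the dissipation inequality. The lower bounds below hold for either version.

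**Lemma 1.** Let $X$ be tiled by $N$ convex $n$-polytopes, each having boundedly many facets and meeting boundedly many others. Then the tiling is refined by a triangulation with at most $CN$ simplexes.

*Proof.* Let $F(x)$ be the intersection of all faces of tiles, including the tiles themselves, that contain $x$. Then $x$ lies in the relative interior of $F(x)$. If $z$ also does, then $X$ and every tile containing $x$ have the same tangent cones at $z$ as at $x$. These tiles thus cover a neighborhood of $z$ in $X$, so no other tile contains $z$, and $F(z)=F(x)$.

The relative interiors of the sets $F(x)$ therefore partition $X$. Since $F(z)\subset F(x)$ for $z\in F(x)$, the relative boundary of each set is a union of lower-dimensional ones. Triangulate them in order of increasing dimension by coning from their centroids. Each tile contains boundedly many of these sets, and hence boundedly many simplexes. ∎

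### B. $\mathcal L_2$ Stability Analysis

Consider
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$
with $f\in\mathcal C^2$, $g,h\in\mathcal C^{1,1}$, $f(0)=0$, and $h(0)=0$. The matrix $\mathbf B$ of [4] is $g(0)$. Let
$$H_\gamma(x,p)=p^\top f(x)+\frac{|g(x)^\top p|^2}{2\gamma^2}+\frac{|h(x)|^2}{2},$$
which is jointly convex in $(p,\gamma^2)$. A Lipschitz function $V$ *certifies* $\gamma$ on a set if $H_\gamma(x,\nabla V)\le0$ almost everywhere on it. Along trajectories in the interior of that set,
$$\dot V\le\tfrac12(\gamma^2|u|^2-|y|^2),\tag{2}$$
which gives the gain bound $\gamma$ [1]. Adding a constant makes $V$ nonnegative. Input amplitudes that keep the state in $\Omega$ are found separately [3] and play no role here.

The error matrix in [4] has a block $\frac12\mathbf I$ that does not shrink under refinement, and [5] replaces it with a free weight. A scalar variant is used here. Choose $\beta$ so that $H_\gamma(x,p)+\beta(1+|p|+|p|^2/\gamma^2)|x|^2$ is convex in $x\in X$ for all $p,\gamma$. A convex function on a simplex is maximized at a vertex, so a CPA function certifies $\gamma$ if
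$$H_\gamma(x_{i,j},\nabla V_i)+\beta\Big(1+|\nabla V_i|+\frac{|\nabla V_i|^2}{\gamma^2}\Big)|x_{i,j}-x_{i,0}|^2\le0\quad\forall i,j.\tag{3}$$
These constraints can be written as LMIs in $\gamma^2$, the vertex values, and auxiliary variables.

**Assumption 1.** The origin is exponentially stable for $\dot x=f(x)$, and its region of attraction contains $\Omega$. Some $W\in\mathcal C^3(\mathbb R^n)$ with $\nabla W(0)=0$ certifies $\gamma>0$ on $\Omega$.

**Lemma 2.** Under Assumption 1, there are $\gamma_1>\gamma$ and a smooth $W_1$ with $\nabla W_1(0)=0$ and $H_{\gamma_1}(x,\nabla W_1)\le-|x|^2$ on $\Omega$. If $g(0)=0$, there is also a CPA function $V_1$ with $H_{\gamma_1}(x,\nabla V_1)\le-|x|$ on $\Omega$.

*Proof.* There is a smooth strict Lyapunov function on the region of attraction [10, Thm. 4.17]. Adding a large multiple of it to a cut-off quadratic Lyapunov function gives $\nabla W_1^\top f\le-c|x|^2$ on $\Omega$. By [2], a $\mathcal C^2$ system with an exponentially stable origin has a CPA function with $\nabla V_1^\top f\le-c|x|$ on any compact neighborhood of the origin in the region of attraction. Multiply these functions by a large constant, then take $\gamma_1$ large. ∎

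Define the slack, the worst-case input, and the worst-case vector field by
$$S=-H_\gamma(x,\nabla W),\qquad u_*=\gamma^{-2}g^\top\nabla W,\qquad b=f+gu_*,$$
and let $\phi_t$ be the flow of $b$. Direct expansion gives
$$H_\gamma(x,\nabla W+q)=-S+b^\top q+\frac{|g^\top q|^2}{2\gamma^2},\tag{4}$$
$$\dot W=\tfrac12(\gamma^2|u|^2-|y|^2)-S-\tfrac12\gamma^2|u-u_*|^2.\tag{5}$$

**Definition 3.** A *worst-case set of dimension* $d\in[1,n]$ is a compact, $\phi_t$-invariant set $A\subset\Omega^o\setminus\{0\}$ on which $S=0$, carrying an invariant probability measure $\mu$ with $cr^d\le\mu(B_r(x))\le Cr^d$ for $x\in A$ and $r\le1$. It is *isolated* if $S\ge c|x|^2\operatorname{dist}(x,A)^2$ on $\Omega$. It is *nondegenerate* if some $x_*\in A$ satisfies:

1. $b(x_*)\ne0$;
2. $|(\nabla W(x)-\nabla W(x'))^\top(x-x')|\ge c|x-x'|^2$ for $x,x'\in A$ near $x_*$;
3. the linearization of (1) along $\phi_t(x_*)$, with nominal input $u_*$, is controllable on $[-t_*,0]$ and on $[0,t_*]$ for some $t_*>0$.

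Condition 2 holds whenever $\nabla^2W(x_*)$ is definite. Worst-case sets are analogues of Mather sets in Lagrangian dynamics [11].

If a worst-case set exists, no $\gamma'<\gamma$ can be certified on $\Omega$. Indeed, averaging (5) and (2) against $\mu$ gives
$$\gamma^2\int|u_*|^2d\mu=\int|h|^2d\mu\le\gamma'^2\int|u_*|^2d\mu.$$
The first integral is positive, since otherwise $A$ would be invariant under $f$, contrary to Assumption 1.

## III. MAIN RESULTS

By (4), a gradient error $q$ costs $O(\epsilon)$ if $|q|=O(\sqrt\epsilon)$ and $b^\top q=O(\epsilon)$. This section first constructs CPA functions with such errors. They are then turned into storage functions, and their size is shown to be optimal.

### A. CPA Approximation Along a Flow

In this subsection, $W$ and $b$ need not come from (1).

**Theorem 1.** Let $W\in\mathcal C^2(\mathbb R^n)$, let $b$ be a vector field with flow $\phi_t$, and set $\xi=\nabla^2W\,b$. Let $\rho:\mathbb R^n\to(0,\infty)$. Suppose that $\nabla W$, $b$, $\xi$, and $\rho$ are $L$-Lipschitz, and that $\rho(\phi_tx)\le e^{L|t|}\rho(x)$ for all $t,x$. Then every triangulation $\mathcal T_0$ of $\Omega$ has a refinement with at most
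$$C+C\int_X\big(\rho^{-n}+|b|\rho^{-n-1}\big)\,dx\tag{6}$$
simplexes, carrying a CPA function $V$ such that, for all $x\in\sigma_i$, $\operatorname{diam}\sigma_i\le\rho(x)$ and
$$|V(x)-W(x)|+|\nabla V_i-\nabla W(x)|^2+|b(x)^\top(\nabla V_i-\nabla W(x))|\le C\rho(x)^2.\tag{7}$$
The constants depend only on $n$, $L$, and $\mathcal T_0$.

The proof builds $V$ on thin tubes around trajectories and joins the tubes by taking maxima. It uses three notions.

- The *$\delta$-plate* at $x$ is $\{z:|z-x|\le\delta,\ |\xi(x)^\top(z-x)|\le\delta^2\}$.
- An affine function is *accurate* at $x$ if it satisfies (7) there with $\delta$ in place of $\rho(x)$.
- A continuous function $v$ on a compact set is *$\delta$-simple* if each point can be assigned an affine *piece*, accurate and equal to $v$ at that point, so that boundedly many pieces are assigned on each $\delta$-plate.

Integrating the symmetric Hessian along a segment gives
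$$b(z)^\top(\nabla W(z)-\nabla W(x))=\xi(x)^\top(z-x)+O(|z-x|^2).\tag{8}$$
Hence a piece accurate at one point of a plate is accurate on the whole plate, with a larger constant. Since $\xi$ is Lipschitz, a $C\delta$-plate is covered by boundedly many $\delta$-plates. Thus $\delta$ may be replaced by any comparable number.

The following *gluing rule* is a standard device, used for example by Richberg [12]. Let $U$ be continuous on $D$, and let finitely many functions $v_k$ be continuous on compact sets $D_k\subset D$. Suppose that $v_k<U$ on the boundary of $D_k$ relative to $D$, and that at each point some $v_k\ge U$. Then $\max\{v_k(x):x\in D_k\}$ is continuous, because no $v_k$ attains the maximum near its boundary. The maximum is $\delta$-simple if the $v_k$ are and each $\delta$-ball meets boundedly many $D_k$.

**Lemma 3.** For $x_0\in\mathbb R^n$ and $\delta>0$, define the tubes
$$T_r=\{\phi_t(x):|t|\le r,\ |x-x_0|\le r\delta\}.$$
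There is a $\delta$-simple function $v$ on a compact set $D$, with $T_{c_0}\subset D\subset T_{C_0}$, such that $v\ge W$ on $T_{c_0}$ and $v<W$ on $\partial D$. All constants depend only on $n$ and $L$.

*Proof.* **Step 1: reduction.** Let $M$ be a large constant, fixed after $\tau$, $\eta$, and $K$ below. If $|b(x_0)|\le M\delta$, take $D=\{|x-x_0|_\infty\le\delta\}$. Let $v$ be the tangent plane of $W$ at $x_0$ plus $\Lambda\delta(\frac34\delta-|x-x_0|_\infty)$, with $\Lambda$ a large constant. Its pieces are accurate because $b=O(\delta)$ on $D$.

Otherwise, put $\lambda=|b(x_0)|$ and replace $W$, $b$, and $\delta$ by $\lambda^{-2}W(x_0+\lambda\,\cdot)$, $\lambda^{-1}b(x_0+\lambda\,\cdot)$, and $\delta/\lambda$. This preserves $L$ and all the definitions. After a rotation, $x_0=0$, $b(0)=e_1$, and $\delta<1/M$. On a fixed small ball, the first component $b_1$ lies in $[\frac12,\frac32]$. Dividing $b$ and $\xi$ by $b_1$ reparametrizes time and changes only constants, so assume $b_1=1$ there.

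Let $\bar x(t)$ be the trajectory through $0$, so that $\bar x_1(t)=t$. Let $\hat x$ be its piecewise linear interpolant at the times $\delta\mathbb Z$. For a small constant $\tau$, set
$$\psi(x)=\max\{|x_1|/\tau,\ |x-\hat x(x_1)|_\infty/\delta\},\qquad D=\{\psi\le1\}.$$
Grönwall's inequality gives $T_{c_0}\subset\{\psi\le\frac12\}$ and $D\subset T_{C_0}$.

The function $\delta^2\psi$ has boundedly many affine pieces on each $\delta$-ball. Their gradients are $O(\delta)$. Their derivatives along $b$ are $O(\delta^2)$, since $b(x)-\hat x'(x_1)=O(\delta)$ on $D$. It therefore suffices to find *any* $\delta$-simple $\tilde v$ on $D$ and take $v=\tilde v+\Lambda\delta^2(\frac34-\psi)$ with $\Lambda$ large.

**Step 2: localization in time.** Let $\ell_t$ be the tangent plane of $W$ at $\bar x(t)$, and define
$$U(x)=\ell_{x_1}(x),\qquad m_t(x)=\partial_t\ell_t(x)=\xi(\bar x(t))^\top(x-\bar x(t)),\qquad a(t)=(\xi^\top b)(\bar x(t)).$$
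The function $a$ is bounded and Lipschitz. For $x\in D$, one has $U(x)=W(x)+O(\delta^2)$ and, for almost every $|t|\le3\tau$,
$$\partial_tm_t(x)=-a(t)+O(\delta+|t-x_1|).\tag{9}$$

Let $\theta(s)=\eta\max\{|a(s)|,K\delta\}$, with $\eta$ small and then $K$ large. The constants can be chosen so that $\theta$ is $\frac12$-Lipschitz and $11\delta\le\theta\le\tau$. For each $|s|\le\tau$, Steps 3 and 4 construct a $\delta$-simple $v_s$ on $D_s=\{x\in D:|x_1-s|\le\theta(s)\}$ with
$$|v_s-U|\le C\theta(s)\delta^2.\tag{10}$$

Given these, take $s_0=-\tau$ and $s_{k+1}=s_k+\theta(s_k)/2$, keeping those $s_k\le\tau$. Each $\delta$-ball meets boundedly many $D_{s_k}$, since the corresponding values of $\theta$ are comparable. For a large constant $\Lambda'$, the functions
$$v_{s_k}+\Lambda'\delta^2\big(\tfrac34\theta(s_k)-|x_1-s_k|\big)$$
are $\delta$-simple and satisfy the gluing rule relative to $U$. Their maximum is $\tilde v$.

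**Step 3: the case $|a(s)|\ge K\delta$.** Write $a=a(s)$ and $\theta=\theta(s)$. By symmetry under $W\mapsto-W$, assume $a>0$. For small $\eta$ and large $K$, (9) gives
$$-2a\le\partial_tm_t(x)\le-a/2\qquad\text{for }x\in D_s,\ |t-s|\le2\theta.\tag{11}$$
Define
$$G_\nu(x)=\max_{\substack{t\in(\delta^2/a)\mathbb Z\\|t-s|\le2\theta}}\big[\ell_t(x)+\nu(x_1-t)\big],\qquad v_s=\min_{\nu\in a\delta\mathbb Z}G_\nu.$$

Fix $x$, and put $q=\nu-m_{x_1}(x)$ and $r=t-x_1$. By (11), the bracket minus $U(x)$ lies between $-qr-ar^2$ and $-qr-ar^2/4$. The $t$-grid has spacing at most $\delta$, so it contains points with $\delta\le|r|\le2\delta$ and either sign of $r$. Hence
$$|q|\delta-4a\delta^2\le G_\nu(x)-U(x)\le q^2/a.$$
Some $\nu$ has $|q|\le a\delta$. This proves (10) and shows that every minimizing $\nu$ has $|q|\le5a\delta$. In particular, only finitely many $\nu$ matter, all of size $O(\delta)$, and $v_s$ is continuous.

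For a minimizing $\nu$, the equation $m_t(x)=\nu$ has a root within $10\delta$ of $x_1$. By concavity in $t$, the maximum defining $G_\nu(x)$ occurs at a grid point adjacent to this root. That point satisfies
$$|t-x_1|\le11\delta,\qquad|\nu-m_t(x)|\le2\delta^2.$$
Assign the corresponding bracket to $x$. Its gradient is $\nabla W(\bar x(t))+\nu e_1=\nabla W(x)+O(\delta)$. By (8), its error along $b(x)$ is $\nu-m_t(x)+O(\delta^2)=O(\delta^2)$. It is therefore accurate.

Suppose $x'\in D_s$ shares a $\delta$-plate with $x$. The pair $(\nu,t)$ assigned to $x'$ has $|t-x_1|\le13\delta$, so $m_t(x')-m_t(x)=O(\delta^2)$ and $|\nu-m_t(x)|\le C\delta^2$. By (11), this confines $\nu$ to an interval of length $Ca\delta$. For each $\nu$, it confines $t$ to an interval of length $C\delta^2/a$. Only boundedly many pairs occur.

**Step 4: the case $|a(s)|<K\delta$.** Now $\theta(s)$ is comparable to $\delta$, and (9) gives
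$$U=\ell_s+(x_1-s)m_s+O(\delta^3)\quad\text{on }D_s.$$
Let $I(r,m)$ be the CPA interpolant of the product $rm$ on the grid $\delta\mathbb Z\times\delta^2\mathbb Z$, with each rectangle cut along a diagonal. Then
$$I=rm+O(\delta^3),\qquad\partial_rI=m+O(\delta^2),\qquad\partial_mI=r+O(\delta).$$
Set $v_s=\ell_s+I(x_1-s,m_s)$. This satisfies (10), and its gradient error is $O(\delta)$. By (8), its error along $b$ is
$$-m_s+\partial_rI+(\partial_mI)\,b^\top\nabla m_s+O(\delta^2)=O(\delta^2),$$
because $b^\top\nabla m_s=a(s)+O(\delta)=O(\delta)$. On a plate meeting $D_s$, $x_1$ varies by $O(\delta)$ and $m_s$ by $O(\delta^2)$. Again, boundedly many pieces occur. ∎

*Proof of Theorem 1.* After multiplying $\rho$ by a small constant, its Lipschitz constant may be assumed small. Choose points $z_k\in X$ successively, each outside the tubes $T_{c_0}$ of its predecessors, where the tube at $z_k$ uses $\delta=\rho(z_k)$. These points are uniformly separated, so finitely many tubes cover $X$. Let $(v_k,D_k)$ be given by Lemma 3, and glue them relative to $W$ to obtain a continuous $V$ on $X$.

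Suppose $D_k$ meets $B_{\rho(x)}(x)$. Then $|\phi_tz_k-x|\le\rho(x)+C\rho(z_k)$ for some $|t|\le C_0$. The hypotheses on $\rho$ make $\rho(z_k)$ comparable to $\rho(x)$, so
$$z_k=\phi_{t_k}\big(x+\rho(x)\zeta_k\big),\qquad|t_k|+|\zeta_k|\le C.$$
If two pairs $(t_k,\zeta_k)$ were within a sufficiently small constant of each other, the later center would lie in the earlier tube. Thus boundedly many $D_k$ meet the ball, and $V$ is $\rho(x)$-simple on $X\cap B_{\rho(x)}(x)$.

Subdivide $X$ dyadically, stopping at a cube $R$ once $\operatorname{diam}R\le\min_R\rho$. Unless $R=X$, its diameter is comparable to $\rho$ on $R$. With $x_R$ its center, cut $R$ into slabs by the hyperplanes $\xi(x_R)^\top x\in\rho(x_R)^2\mathbb Z$, making no cut if $\xi(x_R)=0$. Since $|\xi|\le L|b|$, this produces at most $C(1+|b(x_R)|/\rho(x_R))$ slabs. Their total number is bounded by (6). Each slab lies in a $C\rho(x_R)$-plate. It meets boundedly many other slabs, because adjacent cubes have comparable sizes and their vectors $\xi(x_R)$ differ by $O(\rho)$.

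Boundedly many pieces are assigned on each slab. Cut the slab by the hyperplanes where two distinct pieces agree, and by those spanned by facets of $\mathcal T_0$. By continuity, $V$ equals a single piece on each resulting polytope, and this piece is accurate throughout it. Apply Lemma 1 and keep the simplexes in $\Omega$. ∎

### B. $\mathcal L_2$-gain Analysis

**Theorem 2.** Let Assumption 1 hold, and let $\epsilon$ be small.

(a) If $g(0)=0$, then (3) is feasible for the gain $\gamma+\epsilon$ on a triangulation of $\Omega$ with at most $C\epsilon^{-(n+1)/2}$ simplexes.

(b) For any $g(0)$, a quadratic-CPA function with at most $C\epsilon^{-(n+1)/2}\log(1/\epsilon)$ simplexes certifies $\gamma+\epsilon$ on $\Omega$.

If there is an isolated worst-case set $A$ of dimension $d$, both counts improve to $C\epsilon^{-(d+1)/2}$, and the function in (b) is CPA on a fixed neighborhood of $A$.

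*Proof.* In the isolated case, put $\Delta(x)=\min\{1,\operatorname{dist}(x,A)\}$. Otherwise put $\Delta=0$ and $d=n$. Let $\omega=\sqrt\epsilon+\Delta$. In both cases,
$$S\ge c|x|^2\Delta^2\ \text{ on }\Omega,\qquad\int_X\omega^{-n-1}dx\le C\epsilon^{-(d+1)/2}.\tag{12}$$
In the isolated case, the integral bound follows by summing $\operatorname{vol}A^r\le Cr^{n-d}$ over dyadic shells.

Set $\gamma_\epsilon^2=(1-\epsilon)\gamma^2+\epsilon\gamma_1^2$. Since $\gamma_\epsilon\le\gamma+C\epsilon$, it suffices to treat $\gamma_\epsilon$ and then rescale $\epsilon$. When Theorem 1 is applied, the function and vector field are cut off outside $X$ to make its Lipschitz hypotheses global. Below, $\eta$ is a small constant on which the constants in (7) do not depend.

(a) Take
$$\rho=\eta\Big(\sqrt{\epsilon(|x|+\epsilon)}+|x|\Delta\Big).$$
The origin and $A$ are invariant under $b$, so $\rho$ satisfies the hypotheses of Theorem 1 uniformly in $\epsilon$. Apply that theorem, with $\mathcal T_0$ a triangulation for $V_1$, to obtain $\bar V$.

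Let $\chi=\rho\min\{\rho,|x|\}$. Since $|b|+|g|\le C|x|$, (4) and (7) give $H_\gamma(x,\nabla\bar V_i)\le-S+C\chi$ on $\sigma_i$. By joint convexity, $V=(1-\epsilon)\bar V+\epsilon V_1$ satisfies
$$H_{\gamma_\epsilon}(x,\nabla V_i)\le-\tfrac12S-\epsilon|x|+C\chi.$$
The gradients of $V$ are bounded, and $|x_{i,j}-x_{i,0}|\le\min\{\rho(x_{i,j}),2|x_{i,j}|\}$. The error term in (3) is therefore at most $C\chi(x_{i,j})$.

For $|x|\ge\epsilon$, (12) gives $\rho^2\le C\eta^2(\epsilon|x|+S)$. For $|x|\le\epsilon$, one has $\rho\le3\eta\epsilon$. Thus $\chi\le C\eta(\epsilon|x|+S)$ on $\Omega$, and (3) holds for small $\eta$.

If $\Delta=0$, the integrand in (6) is at most $C\epsilon^{-(n+1)/2}|x|^{-n/2}$, which gives the first count. In the isolated case, it is at most $C(|x|+\epsilon)^{-n}\omega^{-n-1}$. A fixed small ball about the origin contributes $O(\log(1/\epsilon))$, and (12) bounds the rest.

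(b) The function $W_\epsilon=(1-\epsilon)W+\epsilon W_1$ certifies $\gamma_\epsilon$ with slack at least $c|x|^2\omega^2$. Its worst-case field $b_\epsilon$ satisfies $b_\epsilon(0)=0$ and $|b_\epsilon-b|\le C\epsilon$. Hence $|\dot\omega|\le C\omega$ along its flow. Theorem 1 applies uniformly to $W_\epsilon$ and $b_\epsilon$ with
$$\rho=\eta(|x|+r)\omega,\qquad r=\eta\omega_0^2,\qquad\omega_0=\omega(0).$$
By (4), the resulting $\bar V$ satisfies
$$H_{\gamma_\epsilon}(x,\nabla\bar V_i)\le-c|x|^2\omega^2+C\rho^2\le0\qquad\text{for }|x|\ge r.$$

Define
$$Q(x)=W_\epsilon(0)+\tfrac12x^\top\nabla^2W_\epsilon(0)x+\sqrt\eta\,\omega_0^2(4r^2-|x|^2).$$
On $B_{3r}(0)$, $\omega$ is comparable to $\omega_0$, and $|\nabla Q-\nabla W_\epsilon|\le C\sqrt\eta\,\omega_0^2|x|$. By (4), $Q$ certifies $\gamma_\epsilon$ there for small $\eta$. On the same ball,
$$Q-\bar V=\sqrt\eta\,\omega_0^2(4r^2-|x|^2)+O(\eta\,\omega_0^2r^2).$$
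This is positive for $|x|\le r$ and negative for $|x|=3r$. Take $V=\max\{Q,\bar V\}$ on $B_{3r}(0)$ and $V=\bar V$ elsewhere.

The integrand in (6) is at most $C(|x|+r)^{-n}\omega^{-n-1}$. If $\Delta=0$, then $r=\eta\epsilon$, which gives the logarithmic count. In the isolated case, $r$ is bounded below, $B_{3r}(0)$ stays away from $A$, and (12) applies. ∎

### C. Lower Bounds

The next result concerns the HJI itself, so no improvement of the error bounds can avoid it.

**Theorem 3.** Under Assumption 1, let $A$ be a nondegenerate worst-case set of dimension $d$, and fix an open set $\mathcal N$ with $A\subset\mathcal N\subset\Omega$. For small $\epsilon$, every CPA function certifying $\gamma+\epsilon$ on $\mathcal N$ has at least $c\epsilon^{-(d+1)/2}$ simplexes. If its triangulation is $\kappa$-regular, at least $c_\kappa\epsilon^{-(n+d)/2}$ of them have diameter at most $C_\kappa\epsilon$.

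The proof finds a set of volume at least $c\epsilon^{(n-d)/2}$, of which each simplex can cover only $C\epsilon^{(n+1)/2}$.

*Proof.* Let $V$ be the CPA function, $w=V-W$, and $\delta=\sqrt\epsilon$. Since $S\in\mathcal C^{1,1}$ has an interior minimum on $A$, one has $S\le C\operatorname{dist}(x,A)^2$. Subtracting (5) from (2) shows that, along $\dot x=b+g\tilde u$,
$$\dot w\le C\delta^2\quad\text{whenever }\operatorname{dist}(x,A)+|\tilde u|=O(\delta).\tag{13}$$
Conditions 1 and 2 of Definition 3, applied along the trajectory of $x_*$, show that $\xi=\nabla^2W\,b$ is nonzero at $x_*$. Choose constants $r_0,\tau>0$ small enough for the local statements below.

**Step 1: $w$ is nearly constant on many tubes.** On $A$, the function
$$F(x)=w(\phi_{-t_*}x)-w(\phi_{t_*}x)$$
is at least $-C\delta^2$ by (13), and has $\mu$-mean zero by invariance. Markov's inequality gives a set $G\subset A\cap B_{r_0}(x_*)$ with $\mu(G)\ge c$ on which $F\le C\delta^2$. The upper bound on $\mu$ of balls implies that $G$ contains $c\delta^{-d}$ points separated by $2\delta$. Hence $\operatorname{vol}G^\delta\ge c\delta^{n-d}$.

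Let $x\in G$, $t\in[0,\tau]$, and $z\in B_{4\delta}(\phi_tx)$. Controllability is unchanged by feedback and persists under small changes of $x$ and $t$. The inverse function theorem thus gives an input $|\tilde u|\le C\delta$ steering $\phi_{-t_*}x$ through $z$ at time $t$ to $\phi_{t_*}x$. The trajectory stays within $C\delta$ of $A$, so (13) yields
$$w(\phi_{t_*}x)-C\delta^2\le w(z)\le w(\phi_{-t_*}x)+C\delta^2.$$
Therefore $w$ oscillates by at most $C\delta^2$ on $\bigcup_{0\le t\le\tau}B_{4\delta}(\phi_tx)$.

**Step 2: a large set with small error along $b$.** For $z\in G^\delta$, the function $t\mapsto w(\phi_tz)$ on $[0,\tau]$ has oscillation at most $C\delta^2$ and derivative at most $C\delta^2$. Its total variation is therefore at most $C\delta^2$.

By Fubini's theorem and Markov's inequality, there are $t\in[0,\tau]$ and a set $E\subset\phi_t(G^\delta)$, disjoint from all facets, such that
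$$\operatorname{vol}E\ge c\operatorname{vol}G^\delta\ge c\delta^{n-d},\tag{14}$$
$$|b(z)^\top\nabla w(z)|+\operatorname{osc}_{B_\delta(z)}w\le C\delta^2\qquad\forall z\in E.\tag{15}$$
Every point of $E$ is near $x_*$ and within $2\delta$ of $A$.

**Step 3: each simplex covers little of $E$.** Let $z,z'\in E\cap\sigma_i$ and $e=z'-z$. On $\sigma_i$, the Hessian of $w$ is $-\nabla^2W$, which is bounded. Apply Taylor's theorem to the portions of the segment $[z,z']$ of length $\min\{\delta,|e|\}$ at either end. With (15), this gives
$$|\nabla w(z)^\top e|+|\nabla w(z')^\top e|\le C\delta\max\{\delta,|e|\}.\tag{16}$$
Subtraction eliminates $\nabla V_i$, so the same bound holds for $|(\nabla W(z')-\nabla W(z))^\top e|$. It persists when $z,z'$ are replaced by nearest points of $A$. Condition 2 then forces $|e|\le C\delta$.

Fix $z$, let $q=\nabla w(z)$, and let $c_1$ be a small constant. If $|q|\ge c_1$, then (16) places $E\cap\sigma_i$ in a slab of width $C\delta^2$. If $|q|<c_1$, consider $b^\top\nabla w$ on $\sigma_i$. Its gradient has a bounded Lipschitz constant, and at $z$ it equals $(\partial b/\partial x)^\top q-\xi(z)$, which has length at least $c$. By (15) and Taylor's theorem, $E\cap\sigma_i$ again lies in a slab of width $C\delta^2$. In both cases,
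$$\operatorname{vol}(E\cap\sigma_i)\le C\delta^2\min\{\delta,\operatorname{diam}\sigma_i\}^{n-1}.\tag{17}$$
By (14), at least $c\delta^{-d-1}$ simplexes meet $E$.

**Step 4: regular triangulations.** Constants may now depend on $\kappa$. Shrinking $\sigma_i$ about a point of $E\cap\sigma_i$ shows that
$$\operatorname{vol}(E^\delta\cap\sigma_i)\ge c\min\{\delta,\operatorname{diam}\sigma_i\}^n.$$
By (17), for $\delta\le1/M$, the simplexes of diameter at least $M\delta^2$ cover a part of $E$ of volume at most $(C/M)\operatorname{vol}E^\delta$. Moreover,
$$\operatorname{vol}E^\delta\le C\operatorname{vol}G^{C\delta}\le C\operatorname{vol}G^\delta\le C\operatorname{vol}E.$$
For a large constant $M$, half of $E$ must therefore be covered by simplexes of diameter below $M\delta^2$. Each has volume at most $C\delta^{2n}$, so there are at least $c\delta^{-n-d}$ of them. ∎

**Corollary 1.** Under Assumption 1, suppose there is an isolated, nondegenerate worst-case set $A$ of dimension $d$. If $g(0)=0$, the least number of simplexes in a CPA function certifying $\gamma+\epsilon$ on $\Omega$ is
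$$\Theta\big(\epsilon^{-(d+1)/2}\big).$$
For any $g(0)$, the same holds for quadratic-CPA functions that are CPA on a fixed small neighborhood of $A$. Regular triangulations require at least $c_\kappa\epsilon^{-(n+d)/2}$ simplexes. If their diameters are also uniformly comparable, they require at least order $\epsilon^{-n}$.

*Proof.* Combine Theorems 2 and 3. In the last case, every simplex has diameter $O(\epsilon)$. ∎

## IV. EXAMPLES

### A. Pendulum

The first example of [4] is
$$\dot x_1=x_2,\qquad\dot x_2=-\sin x_1-x_2+u,\qquad y=x_2.$$
Let $\Omega$ lie in the region of attraction of the origin. The energy $W=1-\cos x_1+\frac12x_2^2$ certifies $\gamma=1$ with $S\equiv0$. The input $u_*=x_2$ cancels the damping, so every small undamped oscillation is a worst case. This example shows that the logarithm in Theorem 2(b) can be necessary.

**Theorem 4.** The least number of triangles in a quadratic-CPA function certifying $1+\epsilon$ on $\Omega$ is $\Theta(\epsilon^{-3/2}\log(1/\epsilon))$. On $\kappa$-regular triangulations, at least $c_\kappa\epsilon^{-2}\log(1/\epsilon)$ are needed.

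*Proof.* Theorem 2(b) gives the upper bound. For the lower bound, first suppose that $\frac12x^\top Px$ certifies $1+\epsilon$ on $B_r(0)$, with $r\le1$. Taking $u=x_2$ in (2) gives
$$P_{12}(x_2^2-x_1\sin x_1)+x_2(P_{11}x_1-P_{22}\sin x_1)\le2\epsilon x_2^2.$$
Setting $x_2=0$ shows that $P_{12}\ge0$. Setting $x_2=\pm r/2$ then gives $|P_{11}x_1-P_{22}\sin x_1|\le\epsilon r$ for $|x_1|\le r/2$. Taking $u=0$ and $x_1=0$ in (2) gives $P_{22}\ge\frac12$. Comparing $x_1=r/4$ with $x_1=r/2$ yields
$$cr^3\le P_{22}\big(2\sin(r/4)-\sin(r/2)\big)\le3\epsilon r.$$
Thus any quadratic-CPA certificate $V$ is CPA outside a ball of radius $C\sqrt\epsilon$.

Now rescale the state, input, and output by $s$, and storage functions by $s^2$. This replaces $\sin x_1$ by $\sin(sx_1)/s$ and $W$ by $W_s(x)=s^{-2}W(sx)$. Both extend smoothly to $s=0$. For $s\in[0,s_0]$ with $s_0$ small, the annulus $\{1\le W_s\le2\}\cap B_3(0)$, with normalized area, is a worst-case set of dimension two.

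It is nondegenerate at $(0,\sqrt3)$. The Hessian there is the identity, and the linearization has the controllable form $\dot e_1=e_2$, $\dot e_2=-\cos(sx_1(t))e_1+\tilde u$. By compactness in $s$, the proof of Theorem 3 applies on $\{1<|x|<3\}$ with uniform constants.

For each $s=4^{-k}s_0\ge C\sqrt\epsilon$, that proof gives, in the original coordinates, a set $E_s\subset\{s<|x|<3s\}$ meeting at least $c\epsilon^{-3/2}$ triangles. In the regular case, it meets at least $c_\kappa\epsilon^{-2}$. There are at least $c\log(1/\epsilon)$ such scales.

Finally, no triangle is counted twice. Suppose one contains $z\in E_s$ and $z'\in E_{s'}$ with $s'\le s/4$, so that $|z-z'|\ge s/4$. Rescaling (15) and arguing as for (16) shows that the derivative of $V-W$ in the unit direction of the segment is $O(s\sqrt\epsilon)$ at both ends. Strong convexity of $W$ near the origin gives $|z-z'|\le Cs\sqrt\epsilon$, a contradiction for small $\epsilon$. ∎

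The best bound attainable with $N$ triangles is therefore $1+\Theta\big((\log N/N)^{2/3}\big)$.

### B. Oscillator with State-Dependent Input Gain

Every dimension $d\in[1,n]$ occurs in Corollary 1. Let $Jx=(-x_2,x_1,0,\dots,0)$, and consider
$$\dot x=Jx-x+k(x)u,\qquad y=x,\qquad u\in\mathbb R^n,$$
where $0\le k\le1$ and $k(0)=0$. The function $W=\frac12|x|^2$ certifies $\gamma=1$, with
$$S=\tfrac12(1-k^2)|x|^2,\qquad b=Jx-(1-k^2)x.$$

In the half-hyperplane $\{x_2=0,\ x_1>0\}$, choose a point, a product of self-similar Cantor sets, or a cube, of dimension $d-1$. Rotate this set and its natural measure by $e^{tJ}$ to obtain $A$ and $\mu$, and take $\Omega^o\supset A$.

Let $\Delta_A$ be the regularized distance to $A$ [13, Ch. VI]. It is comparable to $\operatorname{dist}(\cdot,A)$, is smooth off $A$, and has $j$-th derivatives of size $O(\operatorname{dist}(\cdot,A)^{1-j})$. Hence $\Delta_A^2\in\mathcal C^{1,1}$. Set $k=k_0/(1+\Delta_A^2)$, where $k_0:\mathbb R^n\to[0,1]$ is smooth, vanishes at the origin, and equals one near $A$.

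Then $A$ is an isolated worst-case set. It is nondegenerate because $b\ne0$ and $\nabla^2W=g=\mathbf I$ on $A$. The optimal number of simplexes is $\Theta(\epsilon^{-(d+1)/2})$. Taking $d=n$ shows that Theorem 2(a) is sharp in every dimension.

## V. DISCUSSION

The size of an accurate CPA gain certificate is governed by the dimension of the worst-case motion. Near that motion, efficient cells have diameter of order $\sqrt\epsilon$ and thickness of order $\epsilon$ in the direction $\nabla^2W\,b$. Shape-regular refinement excludes such cells, and in the setting of Corollary 1 it loses a factor of at least order $\epsilon^{-(n-1)/2}$.

The results assume a $\mathcal C^3$ storage function, and their constants depend on the system and on $n$. The lower bounds require a worst-case set in the interior of $\Omega$. The optimal triangulations are also built from $W$, which is unknown in practice. Whether a refinement rule driven by successive solutions of (3) can reach the same rates remains open.
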